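\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\KL}{KL}

\title{The optimal exponent for bounded-degree max-XORSAT\\ of unbounded odd arity, with an extension to max-LINSAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
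\maketitle

\begin{abstract}
Consider parity constraints on distinct sets of variables, with each variable in at most $D$ constraints. For odd arity $k$, Barak et al.\ showed how to satisfy a fraction $1/2+e^{-O(k)}/\sqrt D$ of them. This advantage falls below $1/D$ once $k$ is a large multiple of $\log D$. We remove the dependence on the arity at a cost of $D^{o(1)}$. For constraints of arbitrary odd sizes, a randomized classical algorithm satisfies a fraction
\[
\frac12+\frac{e^{-O(\sqrt{\log D})}}{\sqrt D}.
\]
Its running time is a fixed polynomial in the input size. For max-LINSAT over a fixed field, with pairwise non-proportional rows of any arity, it deviates from the random-assignment value $r/q$ by the same amount. The deviation is upward if a vector on which no row vanishes is supplied. The exponent $1/2$ is optimal, and we show that a further loss of $(\log D)^{0.13}$ cannot be avoided. On these classes of instances, the worst-case advantage over random guessing of any quantum algorithm, including decoded quantum interferometry, is therefore at most $D^{o(1)}$ times the classical one. The proof also gives an influence inequality for bounded polynomials in which Fourier sparsity takes the place of degree.
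\end{abstract}

\section{Introduction}

For systems of linear equations, random guessing is the best worst-case strategy unless $\mathsf P=\mathsf{NP}$~\cite{Hastad01}. One can do better when each variable occurs in at most $D$ constraints. For fixed arity $k$, H\r{a}stad obtained an advantage of order $1/D$~\cite{Hastad00}. A quantum algorithm raised this to order $D^{-3/4}$ for $k=3$~\cite{FGG}. Barak et al.\ then obtained $e^{-O(k)}/\sqrt D$ classically for every odd $k$~\cite{Barak}, which matches Trevisan's hardness result~\cite{Trevisan} in its dependence on $D$.

Kramer, Schubert and Eisert~\cite{KSE} extended the hardness to max-LINSAT over all finite fields. They concluded that, for fixed odd arity over $\F_2$, a worst-case quantum advantage can affect only the prefactor of $1/\sqrt D$. Their first open question is whether the factor $e^{-O(k)}$ is necessary.

The answer determines how far their conclusion reaches. For $k$ of order $\log D$, the prefactor is itself a power of $D$. Decoded quantum interferometry (DQI)~\cite{Jordan} does not require small arity: $k$ and $D$ are the two degrees of a low-density parity-check code, and they may grow together. At unbounded arity, we know of no earlier classical guarantee $D^{-1+c}$ with a constant $c>0$. The known results thus left room for a quantum advantage by a factor of about $\sqrt D$.

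The exponential loss comes from the method itself. The algorithm of Ref.~\cite{Barak} assigns most variables at random and sets the others according to their local fields. A local field is a signed sum of up to $D$ monomials, so its root mean square is up to $\sqrt D$. Its typical value can be far smaller. For example,
\begin{equation}\label{eq:example}
h=(u_1+u_1')(u_2+u_2')\cdots(u_t+u_t'),\qquad u_i,u_i'\in\{\pm1\},
\end{equation}
has $D=2^t$ monomials and vanishes with probability $1-1/D$.

This paper makes three contributions. First, we give a classical algorithm with advantage $e^{-O(\sqrt{\log D})}/\sqrt D$ for parity constraints on distinct sets of arbitrary odd sizes (Theorem~\ref{thm:linsat}). This improves on Ref.~\cite{Barak} once $k$ exceeds a constant multiple of $\sqrt{\log D}$. Over any fixed field, and for pairwise non-proportional rows of any arity, the algorithm achieves the same bound in absolute value. The sign can be made positive if a vector on which no row vanishes is supplied.

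Second, we prove the underlying statement for arbitrary real coefficients (Theorem~\ref{thm:poly} and Corollary~\ref{cor:influence}). If $|f|\le1$ and each variable occurs in at most $D$ Fourier characters of $f$, then some variable has influence at least $e^{-O(\sqrt{\log D})}\Var(f)^2$. The corresponding bound for degree $k$ is $e^{-O(k)}\Var(f)^2$~\cite{DFKO,OZ}. Ours does not involve the degree.

Third, we show that some loss is necessary. There are instances of arity $k$ and degree $D=2^{\Theta(k)}$ on which no assignment has advantage above $k^{-0.13}/\sqrt D$ (Proposition~\ref{prop:loss}).

The main new step concerns local fields. In example~\eqref{eq:example}, changing at most $\log_2D$ variables of a random point makes $|h|$ large. We prove a version of this for every polynomial with at most $D$ terms. With probability $D^{-o(1)}$, changing $D^{o(1)}$ variables raises its modulus to a constant fraction of its root mean square. The changes come from a partial classical simulation of the Fourier measurement that ends the DQI circuit.

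\section{Preliminaries}

\subsection{Problem definitions}

The field $\F_q$ is fixed throughout, and constants may depend on $q$ only. We assume $D\ge3$.

\begin{definition}[max-LINSAT$(q,r)$]
Let $1\le r\le q-1$. An instance consists of a matrix $B\in\F_q^{m\times n}$ with no zero row, and sets $F_1,\dots,F_m\subset\F_q$ of size $r$. We write $\val(x)$ for the fraction of indices $i$ with $(Bx)_i\in F_i$, and $\OPT=m\max_x\val(x)$. The \emph{arity} of a constraint is the number of nonzero entries in its row. The instance has \emph{degree at most $D$} if no column has more than $D$ nonzero entries. The case $q=2$ is max-XORSAT.
\end{definition}

A uniformly random assignment has expected value $r/q$.

\begin{definition}[Simple instances and shifts]
An instance is \emph{simple} if no two rows of $B$ are proportional. A \emph{shift} is a vector $y\in\F_q^n$ with $(By)_i\ne0$ for all $i$.
\end{definition}

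Over $\F_2$, simple means that the constraints involve distinct sets of variables, as is also assumed in Ref.~\cite{Barak}. The all-ones vector is a shift whenever all row sums are nonzero. This covers max-XORSAT with odd arities. If a set of variables meets every constraint exactly once, its indicator vector is a shift. This covers $k$-partite instances for all $k$ and $q$.

Fix a nontrivial additive character $\psi$ of $\F_q$, and put $\chi_a(x)=\psi(a\cdot x)$. For $f=\sum_af_a\chi_a$, let
\[
\|f\|_2^2=\sum_a|f_a|^2,\qquad \Var(f)=\sum_{a\ne0}|f_a|^2,\qquad \Inf_v(f)=\sum_{a:\,a_v\ne0}|f_a|^2 .
\]
A \emph{term} of $f$ is a vector $a$ with $f_a\ne0$. Its \emph{mass} is $|f_a|^2$, and it \emph{contains} the variables in $\supp a$.

\begin{definition}[Greedy profile]\label{def:greedy}
Let $f\ne0$ have mean zero. Choose a variable $v_1$ of largest influence and delete the terms containing it. Repeat with the remaining polynomial to obtain $v_2,v_3,\dots$ until no term is left. The terms deleted at step $j$ form the \emph{star} of $v_j$, and $I_j$ denotes their total mass. Set
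\[
G(f)=\max_j\ j\sqrt{I_j}.
\]
\end{definition}

The stars are disjoint, $I_1\ge I_2\ge\cdots$, and $\sum_jI_j=\Var(f)$. Since $I_j\le\min\{I_1,G(f)^2/j^2\}$,
\begin{equation}\label{eq:varG}
\Var(f)\le\int_0^\infty\min\Big\{I_1,\frac{G(f)^2}{t^2}\Big\}\,dt=2\,G(f)\sqrt{\max_v\Inf_v(f)} .
\end{equation}

Polynomials are given by their lists of terms, and we describe the algorithms in exact arithmetic. For max-LINSAT, all coefficients and sampling probabilities lie in a fixed c}yclotomic field and have polynomial bit length. The algorithms then run in polynomial time in the bit model, with exponentially small sampling error.

\subsection{Approximability landscape}

The following results are the benchmarks for this work. Our proofs do not use them.

\begin{theorem}[Bounded arity \cite{Barak}]
Given a simple max-XORSAT instance of arity $k$ and degree at most $D$, a randomized algorithm finds $x$ with $|\val(x)-1/2|\ge e^{-O(k)}/\sqrt D$ in time $\mathrm{poly}(m,n,e^k)$. For odd $k$, it can ensure that $\val(x)>1/2$.
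\end{theorem}

\begin{theorem}[Hardness \cite{Trevisan,KSE}]
For all $\varepsilon>0$ and all large $D$, it is $\mathsf{NP}$-hard under randomized reductions to distinguish $\OPT\ge(1-\varepsilon)m$ from $\OPT\le(r/q+O_{q,r}(1/\sqrt D))m$ on instances of arity $3$ and degree at most $D$.
\end{theorem}

\subsection{Standard inequalities}

We write $\KL$ for relative entropy in nats. We use its chain rule, the bound $\KL\le\chi^2$, and the data-processing inequality~\cite{CT}. The last of these gives, for every event $\mathcal A$,
\begin{equation}\label{eq:dp}
P(\mathcal A)\ln\frac1{Q(\mathcal A)}\le\KL(P\|Q)+\ln2 .
\end{equation}

Markov's inequality for polynomials states that a real polynomial $\Phi$ of degree at most $L$ satisfies $\max_{[0,1]}|\Phi'|\le2L^2\max_{[0,1]}|\Phi|$. Let $\Lambda_L$ be the set of multiples of $1/(2L^2)$ in $[0,1]$. Every point of $[0,1]$ is within $1/(4L^2)$ of $\Lambda_L$, so $\max_{[0,1]}|\Phi|\le2\max_{\Lambda_L}|\Phi|$. Hence
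\begin{equation}\label{eq:markov}
|\Phi'(0)|\le4L^2\max_{p\in\Lambda_L}|\Phi(p)| .
\end{equation}

\section{Approximability of bounded-degree max-LINSAT at unbounded arity}

The algorithm has three components.
\begin{enumerate}
\item A local move changes few coordinates of a random point and makes a given sparse polynomial large. It is a truncated form of the gate-by-gate sampler of Bravyi, Gosset and Liu~\cite{BGL}.
\item A noise operator, adapted to the moves, damps the terms that many moves touch.
\item Polynomial interpolation combines the gains of many moves. This follows the block-sensitivity argument of Nisan and Szegedy~\cite{NS}. Refs.~\cite{DFKO,Barak} use a similar step for single variables.
\end{enumerate}
Together they give the following statement.

\begin{theorem}[Large values of locally sparse polynomials]\label{thm:poly}
There are a constant $C=C(q)$ and a randomized polynomial-time algorithm with the following property. Let $f\colon\F_q^n\to\mathbb R$ be nonzero with mean zero, and suppose that each variable is contained in at most $D$ terms. With probability at least $2/3$, the algorithm outputs $x$ with
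\[
|f(x)|\ \ge\ e^{-C\sqrt{\ln D}}\,G(f)\ \ge\ e^{-C\sqrt{\ln D}}\,\frac{\Var(f)}{2\sqrt{\max_v\Inf_v(f)}} .
\]
\end{theorem}

\subsection{The local move}

It will matter later that the sets $J(a)$ below depend neither on the coefficients of $h$ nor on the starting point.

\begin{lemma}[Local move]\label{lem:move}
Let $A\subseteq\F_q^n$ with $1\le|A|\le D$, and let $K\ge2$. From $A$ and $K$ one can compute in polynomial time sets $J(a)\subseteq[n]$, for $a\in A$, of size at most $K\ln D$ and with the following property.

Let $h=\sum_{a\in A}h_a\chi_a$ be nonzero. Let $\nu$ be a distribution on $A$ with $|h_a|^2\le R\,\|h\|_2^2\,\nu(a)$ for all $a$. There is a randomized polynomial-time procedure that maps $(x,a)$ to a point $x'$ agreeing with $x$ outside $J(a)$. If $x$ is uniform and $a\sim\nu$ is independent of $x$, then
\[
\Pr\Big[\,|h(x')|^2\ge\tfrac12\|h\|_2^2\,\Big]\ \ge\ \frac1{4R^2}\exp\Big(-4q\,\frac{\ln D}{\ln K}\Big).
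\]
\end{lemma}

\begin{proof}
\emph{The sets $J(a)$.} Read the elements of $A$ as strings. Let $\alpha$ be a proper prefix of some element. Call $\alpha$ \emph{lopsided} if more than a fraction $1-1/K$ of the elements beginning with $\alpha$ have the same next symbol, and denote that symbol by $z(\alpha)$. Otherwise call $\alpha$ \emph{balanced}. Define
\[
J(a)=\{t: a_{<t}\text{ is balanced}\}.
\]
Call $t$ \emph{exceptional} for $a$ if $a_{<t}$ is lopsided and $a_t\ne z(a_{<t})$.

As $t$ increases, the number of elements beginning with $a_{\le t}$ decreases from $|A|$ to $1$. It is multiplied by at most $1-1/K$ at each $t\in J(a)$, and by at most $1/K$ at each exceptional $t$. For every $a\in A$, therefore,
\begin{equation}\label{eq:counts}
|J(a)|\le K\ln D,\qquad \#\{t\text{ exceptional for }a\}\le\frac{\ln D}{\ln K}.
\end{equation}

\emph{An exact sampler.} For $\alpha\in\F_q^t$, put
\[
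h_\alpha(x_{>t})=\sum_{b\in A:\ b_{\le t}=\alpha}h_b\,\psi(b_{>t}\cdot x_{>t}).
\]
The empty prefix gives $h$, and a full string gives its coefficient. For $\alpha$ of length $t-1$ and $\xi\in\F_q$, we have $h_\alpha(\xi,x_{>t})=\sum_z\psi(z\xi)\,h_{\alpha z}(x_{>t})$. Parseval's identity gives
\begin{equation}\label{eq:parseval}
\sum_\xi|h_\alpha(\xi,x_{>t})|^2=q\sum_z|h_{\alpha z}(x_{>t})|^2 .
\end{equation}

Define a distribution $P$ on pairs $(a,x)$ as follows. Draw $a$ with probability $|h_a|^2/\|h\|_2^2$. Then, for $t=n,n-1,\dots,1$, set $x_t=\xi$ with probability
\begin{equation}\label{eq:born}
P_t(\xi)=\frac{|h_\alpha(\xi,x_{>t})|^2}{q\sum_z|h_{\alpha z}(x_{>t})|^2},\qquad\alpha=a_{<t}.
\end{equation}
If the denominator vanishes, let $P_t$ be uniform. We claim that
\begin{equation}\label{eq:invariant}
P(a_{\le t},x_{>t})=q^{-(n-t)}\,\frac{|h_{a_{\le t}}(x_{>t})|^2}{\|h\|_2^2}\qquad(0\le t\le n).
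\end{equation}
This holds for $t=n$. To pass from $t$ to $t-1$, sum over $a_t$ and multiply by~\eqref{eq:born}, which does not depend on $a_t$.

For $t=0$, the claim says that $x$ has density $|h|^2/\|h\|_2^2$ with respect to the uniform distribution. The event $\mathcal A=\{|h(x)|^2\ge\frac12\|h\|_2^2\}$ thus has $P(\mathcal A)\ge1/2$. The claim also shows that zero denominators have probability zero under $P$.

\emph{The procedure.} Given $(x,a)$, process $t=n,n-1,\dots,1$. If $t\notin J(a)$, set $x'_t=x_t$. If $t\in J(a)$, draw $x'_t$ from~\eqref{eq:born}, evaluated at $x'_{>t}$. Each step evaluates sums of at most $|A|$ characters.

Let $Q$ be the law of $(a,x')$. It differs from $P$ in two ways: $a$ is drawn from $\nu$, and coordinate $t$ is drawn uniformly whenever $a_{<t}$ is lopsided. By the chain rule,
\begin{equation}\label{eq:chain}
\KL(P\|Q)\le\ln R+\sum_{t=1}^n\E_P\big[\mathbf 1\{a_{<t}\text{ lopsided}\}\,\KL(P_t\|\mathrm{unif})\big].
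\end{equation}

\emph{The cost of a lopsided prefix.} Condition on $a_{<t}=\alpha$ and on $x_{>t}$, with $\alpha$ lopsided. Let $(c_z)_z$ be the unit vector obtained by normalizing $(h_{\alpha z}(x_{>t}))_z$. By~\eqref{eq:invariant}, $|c_z|^2$ is the conditional probability that $a_t=z$. Hence $w=1-|c_{z(\alpha)}|^2$ is the conditional probability that $t$ is exceptional. Moreover,
\[
qP_t(\xi)-1=\sum_{d\ne0}\psi(d\xi)\sum_zc_z\overline{c_{z-d}} .
\]
Parseval's identity and the Cauchy--Schwarz inequality now give
\begin{align*}
\KL(P_t\|\mathrm{unif})\le\chi^2(P_t\|\mathrm{unif})
&=\sum_{d\ne0}\Big|\sum_zc_z\overline{c_{z-d}}\Big|^2\\
&\le q\sum_{z\ne z'}|c_z|^2|c_{z'}|^2\le q\big(1-(1-w)^2\big)\le2qw .
\end{align*}
The sum in~\eqref{eq:chain} is therefore at most $2q$ times the expected number of exceptional positions. By~\eqref{eq:counts},
\[
\KL(P\|Q)\le\ln R+2q\,\frac{\ln D}{\ln K}.
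\]
Applying~\eqref{eq:dp} to $\mathcal A$ completes the proof.
\end{proof}

\subsection{Combining the moves}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
The second inequality is~\eqref{eq:varG}, so we prove the first. Let $M$ be the number of terms of $f$. We may assume $D\le\max\{3,M\}$. Set
\[
K=e^{\sqrt{\ln D}},\qquad s=K\ln D+1,\qquad\theta=\frac1{128s},\qquad\rho=2^{-16}e^{-4q\sqrt{\ln D}},
\]
and $L=\lceil C_0\,s\ln D\rceil$, where $C_0=C_0(q)$ is chosen below.

\medskip
\emph{Choosing the targets.} Let $j$ attain the maximum in Definition~\ref{def:greedy}. Put $I=I_j$ and $j_0=\lceil j/4\rceil$. By maximality, $I_{j_0}\le16I$. The \emph{targets} are the indices $i=j_0,\dots,j$. There are $N\ge3j/4$ of them, so
\begin{equation}\label{eq:NI}
N\sqrt I\ge\tfrac34\,G(f).
\end{equation}

Let $\calE$ be the set of terms containing none of $v_1,\dots,v_{j_0-1}$. The stars of the targets are disjoint subsets of $\calE$, each of mass at least $I$. For every variable $v$, the greedy choice and the Cauchy--Schwarz inequality give
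\begin{equation}\label{eq:column}
\sum_{b\in\calE:\ b_v\ne0}|f_b|^2\le16I,\qquad\sum_{b\in\calE:\ b_v\ne0}|f_b|\le4\sqrt{DI}.
\end{equation}

For each target $i$, let $A_i$ be the set of all terms in $\calE$ containing $v_i$. Let $\nu_i$ be the distribution on $A_i$ proportional to mass. Apply Lemma~\ref{lem:move} to $A_i$, and define the random set
\[
J_i=J(a)\cup\{v_i\},\qquad a\sim\nu_i .
\]
It has at most $s$ elements. For $b\in\calE$, put
\[
\pi_i(b)=\Pr[J_i\cap\supp b\ne\emptyset],\qquad\kappa(b)=\sum_i\pi_i(b).
\]
Summing~\eqref{eq:column} over $v\in J_i$ and over the targets gives
\begin{equation}\label{eq:load}
\sum_{b\in\calE}|f_b|^2\kappa(b)\le16NsI,\qquad\sum_{b\in\calE}|f_b|\,\kappa(b)\le4Ns\sqrt{DI}.
\end{equation}

\medskip
\emph{Damping crowded terms.} Let $\eta=\eta_0+\sum_i\eta_i$ be a sum of independent random vectors. The vector $\eta_0$ is uniform on the coordinates $v_1,\dots,v_{j_0-1}$ and zero elsewhere. For a target $i$, the vector $\eta_i$ is zero with probability $1-\theta$. Otherwise it is uniform on a fresh sample of $J_i$ and zero elsewhere. Then
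\[
g(x):=\E_\eta f(x+\eta)=\sum_{b\in\calE}\mu_bf_b\chi_b(x),\qquad\mu_b=\prod_i\big(1-\theta\pi_i(b)\big).
\]
These coefficients can be computed in polynomial time.

Call $b$ \emph{crowded} if $\kappa(b)>64s$. Every other term has $\mu_b\ge1-\theta\kappa(b)\ge1/2$. By~\eqref{eq:load}, the crowded terms have total mass at most $NI/4$. Call a target \emph{good} if the crowded terms in its star have mass at most $I/2$. Since the stars are disjoint, at least $N/2$ targets are good.

For a good target $i$, let $h_i=\sum_{a\in A_i}\mu_af_a\chi_a$. Its star has uncrowded mass at least $I/2$, so $\|h_i\|_2^2\ge I/8$. By~\eqref{eq:column},
\[
|\mu_af_a|^2\le16I\,\nu_i(a)\le128\,\|h_i\|_2^2\,\nu_i(a).
\]
Thus Lemma~\ref{lem:move} applies to $h_i$ and $\nu_i$ with $R=128$. Its success probability is at least $\rho$.

\medskip
\emph{Computing the moves.} Draw one uniform point $x$. Independently draw $a_i\sim\nu_i$ for every target. From now on, $J_i$ denotes the resulting set.

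For each good $i$, apply Lemma~\ref{lem:move} to $h_i$ and $(x,a_i)$, obtaining $x'_i$. Among the $q$ points that agree with $x'_i$ outside the coordinate $v_i$, choose one whose $g$-value is farthest from $g(x)$. Write it as $x+c_i$, and put
\[
\delta_i=g(x+c_i)-g(x).
\]
Then $\supp c_i\subseteq J_i$.

The number $h_i(x'_i)$ is $g(x'_i)$ minus the average of $g$ over these $q$ points. Both of these quantities are within $|\delta_i|$ of $g(x)$, so $|\delta_i|\ge|h_i(x'_i)|/2$. With probability at least $\rho$ we have $|h_i(x'_i)|\ge\sqrt I/4$. Hence $\E|\delta_i|\ge\rho\sqrt I/8$.

Divide the good targets according to the sign of $\delta_i$. Let $T$ be the class with the larger sum of $|\delta_i|$. Then
\begin{equation}\label{eq:gain}
\E\Big|\sum_{i\in T}\delta_i\Big|\ge\frac{\rho N\sqrt I}{32}.
\end{equation}

\medskip
\emph{Interpolation.} Fix all the choices made so far. For $p\in[0,1]$, let $t_i$, $i\in T$, be independent Bernoulli variables of mean $p$. Define
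\[
\Phi(p)=\E_t\,g\Big(x+\sum_{i\in T}t_ic_i\Big)
=\sum_{b\in\calE}\mu_bf_b\chi_b(x)\prod_{i\in T}\big(1-p+p\chi_b(c_i)\big).
\]
Differentiating gives $\Phi'(0)=\sum_{i\in T}\delta_i$.

Let $k_b$ be the number of targets $i$ for which $J_i$ meets $\supp b$. At most $k_b$ factors in the product for $b$ differ from $1$. The product therefore has degree at most $k_b$, modulus at most $1$ on $[0,1]$, and derivative at most $2k_b$ in modulus at $p=0$. Put
\[
Z=\sum_{b:\ k_b>L}\mu_b|f_b|\,k_b .
\]
The terms with $k_b>L$ contribute at most $Z$ to $|\Phi(p)|$ and at most $2Z$ to $|\Phi'(0)|$. The remaining terms form a polynomial of degree at most $L$. It is real because $k_b=k_{-b}$. Applying~\eqref{eq:markov} to it gives
\begin{equation}\label{eq:interp}
\max_{p\in\Lambda_L}|\Phi(p)|\ \ge\ \frac{|\Phi'(0)|}{4L^2}-2Z .
\end{equation}

\medskip
\emph{The error term.} Each $k_b$ is a sum of independent Bernoulli variables with means $\pi_i(b)$. Consequently,
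\[
\E\big[k_b(1+\theta)^{k_b-1}\big]=\frac{d}{d\theta}\prod_i\big(1+\theta\pi_i(b)\big)\le\kappa(b)\prod_i\big(1+\theta\pi_i(b)\big)\le\frac{\kappa(b)}{\mu_b}.
\]
If $k_b>L$, then $(1+\theta)^{k_b-1}\ge(1+\theta)^L$. With~\eqref{eq:load}, this yields
\begin{equation}\label{eq:Z}
\E Z\le(1+\theta)^{-L}\sum_{b\in\calE}|f_b|\,\kappa(b)\le4Ns\sqrt{DI}\,(1+\theta)^{-L}.
\end{equation}
Combining~\eqref{eq:gain}, \eqref{eq:interp} and~\eqref{eq:Z},
\[
\E\max_{p\in\Lambda_L}|\Phi(p)|\ \ge\ N\sqrt I\,\Big(\frac{\rho}{128L^2}-8s\sqrt D\,(1+\theta)^{-L}\Big).
\]

We have $(1+\theta)^L\ge e^{\theta L/2}\ge D^{C_0/256}$. On the other hand, $s\le D^2$, $L\le2C_0D^3$ and $1/\rho\le2^{16}D^{4q}$. For large enough $C_0(q)$, the second term in the parentheses is thus at most half the first, for all $D\ge3$. Both $L$ and $1/\rho$ are $e^{O(\sqrt{\ln D})}$. By~\eqref{eq:NI}, there is a constant $C(q)$ with
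\[
\E\max_{p\in\Lambda_L}|\Phi(p)|\ \ge\ 2e^{-C\sqrt{\ln D}}\,G(f).
\]

\medskip
\emph{The output.} Evaluate $\Phi$ on $\Lambda_L$ and choose $p$ maximizing $|\Phi(p)|$. Draw $t$ and an independent $\eta$, and set
\[
x^*=x+\sum_{i\in T}t_ic_i+\eta .
\]
The conditional expectation of $f(x^*)$ is $\Phi(p)$. Hence $\E|f(x^*)|\ge2e^{-C\sqrt{\ln D}}G(f)$.

Every coefficient of $f$ has modulus at most $\sqrt{I_1}\le G(f)$, so $|f|\le M\,G(f)$ everywhere. One run therefore reaches the claimed value with probability at least $e^{-C\sqrt{\ln D}}/M=\Omega(M^{-2})$. The best of $O(M^2)$ independent runs reaches it with probability at least $2/3$.
\end{proof}

\subsection{Consequences}

\begin{theorem}[Bounded-degree max-LINSAT at any arity]\label{thm:linsat}
There are a constant $C=C(q)$ and a randomized algorithm, with running time polynomial in $m$ and $n$, as follows. Given a simple instance of max-LINSAT$(q,r)$ of degree at most $D$, with arbitrary arities, it finds with probability at least $2/3$ an assignment $x$ with
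\[
\Big|\val(x)-\frac rq\Big|\ \ge\ \frac{e^{-C\sqrt{\ln D}}}{\sqrt D}.
\]
If a shift is supplied, the bound holds without the absolute value. In particular, this is so for max-XORSAT with odd arities. For instances that are not simple, both statements hold with the right-hand side multiplied by $\OPT/m-r/q$.
\end{theorem}

\begin{proof}
Let $f=m(\val-r/q)$. Its terms are nonzero multiples of rows of $B$, so each variable is contained in fewer than $qD$ terms.

Group the rows into classes of proportional rows. A class with representative $b$ contributes $\varphi(b\cdot x)-\E\varphi$ to $f$, where $\varphi$ counts its satisfied constraints. A nonconstant integer-valued function on $\F_q$ has variance at least $(q-1)/q^2\ge1/(2q)$. So the mass of a class is either zero or at least $1/(2q)$. It is at most the square of the size of the class.

In a simple instance, all $m$ classes have nonzero mass. Hence
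\begin{equation}\label{eq:l1}
\sum_a|f_a|\ge\frac{m}{\sqrt{2q}}\ \ \text{if the instance is simple},\qquad\sum_a|f_a|\ge\OPT-\frac{rm}q\ \ \text{always}.
\end{equation}
If $f=0$, there is nothing to prove. Otherwise, write $G=G(f)$. Each star is a union of classes, so $1/(2q)\le I_j\le D^2$. It follows that there are at most $G\sqrt{2q}$ stars, and that $\sqrt{I_j}\le\min\{D,G/j\}$. The Cauchy--Schwarz inequality on each star gives
\[
\sum_a|f_a|\le\sqrt{qD}\sum_j\sqrt{I_j}\le\sqrt{qD}\;G\,\big(2+\ln(D\sqrt{2q})\big).
\]
Together with~\eqref{eq:l1} and Theorem~\ref{thm:poly}, this proves the bounds in absolute value, after enlarging $C$.

Finally, let $y$ be a shift. As $t$ ranges over $\F_q$, each coordinate of $B(x+ty)$ takes every value once. The average of $\val(x+ty)$ is therefore $r/q$. If $\val(x)=r/q-\delta$ with $\delta>0$, then some $t$ has $\val(x+ty)\ge r/q+\delta/(q-1)$. We output the best of these $q$ assignments and enlarge $C$ again.
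\end{proof}

\begin{remark}[The condition on the sign]
Some such condition is needed. Max-Cut on the complete graph $K_{D+1}$ is a simple instance of degree $D$, and its optimum is $1/2+O(1/D)$.
\end{remark}

\begin{corollary}[Influential variables]\label{cor:influence}
Let $f\colon\F_q^n\to[-1,1]$, and suppose that each variable is contained in at most $D$ terms of $f$. Then
\[
\max_v\Inf_v(f)\ \ge\ e^{-O(\sqrt{\log D})}\,\Var(f)^2 .
\]
\end{corollary}

\begin{proof}
If $f$ is not constant, apply Theorem~\ref{thm:poly} to $f-\E f$, which is bounded by $2$.
\end{proof}

Aaronson and Ambainis conjectured a lower bound polynomial in $\Var(f)$ and $1/\deg f$~\cite{AA}. Corollary~\ref{cor:influence} does not imply that statement, because a polynomial of low degree can have very many terms.

\section{Limits for quantum and classical algorithms}

Table~\ref{tab:landscape} compares the guarantee with two limitations, which we now prove. Both bound the optimum of an instance, so they apply to every algorithm.

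\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Result & Advantage over $1/2$ & Arity\\
\midrule
\multicolumn{3}{@{}l}{\textbf{Classical worst-case guarantees}}\\
H\r{a}stad \cite{Hastad00} & $\Omega_k(1/D)$ & fixed $k$\\
Barak et al.\ \cite{Barak} & $e^{-O(k)}/\sqrt D$ & odd $k$\\
Theorem~\ref{thm:linsat} & $e^{-O(\sqrt{\log D})}/\sqrt D$ & odd, unbounded\\
\midrule
\multicolumn{3}{@{}l}{\textbf{Limits for all algorithms}}\\
Proposition~\ref{prop:random} & $O(1/\sqrt D)$ & every $k\ge3$\\
Proposition~\ref{prop:loss} & at most $(\log_2D)^{-0.13}/\sqrt D$ & $k=\Theta(\log D)$\\
\bottomrule
\end{tabular}
\caption{Guarantees and limits for simple max-XORSAT instances of degree at most $D$.}
\label{tab:landscape}
\end{table}

\subsection{The exponent}

The following standard argument appears in Ref.~\cite{Barak} for $q=2$. We include it to make the bound uniform in the arity.

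\begin{proposition}\label{prop:random}
For all $k\ge3$ and $D\ge3$, there is a simple instance of max-LINSAT$(q,r)$ with arity $k$, degree $D$ and a shift, on which $|\val(x)-r/q|\le\sqrt{2\ln q/D}$ for all $x$.
\end{proposition}

\begin{proof}
Take the $D^2$ linear forms $u_i+v_j+w_{i+j}$, with $i,j\in\mathbb Z/D\mathbb Z$. Give them independent uniformly random acceptance sets of size $r$. By Hoeffding's inequality, a fixed assignment violates the bound with probability at most $2q^{-4D}$. There are only $q^{3D}$ assignments, so some choice of sets works.

Replacing each $u_i$ by a sum of $k-2$ new variables preserves the degree and the set of attainable values. The indicator of the variables $w_j$ is a shift.
\end{proof}

\subsection{The prefactor}

The loss in Theorem~\ref{thm:linsat} cannot be replaced by a constant. The example is an address function built on a partition of the cube in which every coordinate is rarely fixed. Recursive partitions of this kind are known from query complexity~\cite{Savicky,KRS}.

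\begin{proposition}\label{prop:loss}
Let $\beta=\frac12\log_3\frac43>0.13$. For every $k\ge4$, there is a simple max-XORSAT instance of arity $k$ and degree $D=2^{\Theta(k)}$ on which every assignment satisfies
\[
\Big|\val(x)-\frac12\Big|\le\frac{\min\{k^{-\beta},(\log_2D)^{-\beta}\}}{\sqrt D}.
\]
\end{proposition}

\begin{proof}
The eight subcubes
\[
000{*},\quad111{*},\quad10{*}0,\quad01{*}1,\quad0{*}10,\quad1{*}01,\quad{*}100,\quad{*}011
\]
form a partition $\calP_1$ of $\{0,1\}^4$. Each coordinate is fixed in three quarters of them. We construct partitions $\calP_j$ of $\{0,1\}^{4^j}$ in which every cell fixes $3^j$ coordinates, and every coordinate is fixed in a fraction $(3/4)^j$ of the cells.

Color half the cells of $\calP_j$ with $0$ and half with $1$. Split a point of $\{0,1\}^{4^{j+1}}$ into four blocks. The colors of their cells form a point of $\{0,1\}^4$, whose cell in $\calP_1$ fixes three positions. The new cell restricts these three blocks to their cells in $\calP_j$ and leaves the fourth block free. This defines $\calP_{j+1}$. For a uniform point, a given block is free with probability $1/4$, and this event depends only on the other three blocks. The claimed fractions follow.

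Choose the largest $j$ with $d=3^j\le k-1$, so that $d\ge k/3$. For each coordinate $t$, introduce variables $u_t,u'_t\in\{\pm1\}$. For each of the $2^d$ cells $S\in\calP_j$, let $Y_S$ be a product of $k-d$ new variables. Put
\[
f=\sum_{S\in\calP_j}Y_S\prod_{t\text{ fixed in }S}\big(u_t+(-1)^{S_t}u'_t\big).
\]
This is a sum of $m=4^d$ distinct signed monomials of degree $k$. Reading them as parity constraints gives an instance with $\val-1/2=f/(2m)$.

The bits $\mathbf 1\{u_t\ne u'_t\}$ lie in exactly one cell, and only the summand of that cell is nonzero. Hence $|f|=2^d$ everywhere. Each $u_t$ and $u'_t$ has degree $D=\frac12(3/4)^j4^d$, and the other variables have degree $2^d\le D$. Since $(3/4)^{j/2}=d^{-\beta}$,
\[
\Big|\val-\frac12\Big|=2^{-d-1}=\frac{d^{-\beta}}{\sqrt{8D}} .
\]
The claim follows from $d\ge k/3$ and $d\ge\frac12\log_2D$.
\end{proof}

In particular, a guarantee $1/2+c(k)/\sqrt D$ that holds for all $D$ must have $c(k)\le k^{-\beta}$. Disjoint copies make the examples of both propositions arbitrarily large.

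\subsection{Implications for DQI}

Consider all simple instances of degree at most $D$ that are supplied with a shift. By Theorem~\ref{thm:linsat} and Proposition~\ref{prop:random}, the best worst-case advantage over $r/q$ is $D^{-1/2-o(1)}$, for classical and quantum algorithms alike. The same holds if the arity is prescribed as any function $k(D)\ge3$. No choice of decoder lets DQI improve the classical worst-case guarantee by more than a factor $e^{O(\sqrt{\log D})}$. This statement does not compare the algorithms on individual instances or on structured families.

The proof also has a direct relation to DQI. The circuit prepares a state $\sum_ah_a|a\rangle$, applies a Fourier transform to each coordinate, and measures. It thereby samples from the density proportional to $|h|^2$, which favors large values even when they are rare. Lemma~\ref{lem:move} shows that, for a sparse state, a classical procedure obtains much of this benefit by changing few coordinates of a random point. Because the changes are few, many of them can be combined in one assignment.

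\section{Discussion}

For simple instances with a shift, the exponent $1/2$ follows from the degree bound alone. The arity affects the worst-case guarantee by a factor that is unbounded, but smaller than every fixed power of $D$. Three questions are not settled here.

\begin{enumerate}
\item \textbf{The size of the loss.} For odd-arity max-XORSAT it lies between $(\log D)^{0.13}$, for infinitely many $D$, and $e^{O(\sqrt{\log D})}$. Is it polylogarithmic? Our bound balances the $K\ln D$ changed coordinates against the entropy cost $\ln D/\ln K$.

\item \textbf{Fixed arity.} For fixed $k$ and $D\to\infty$, the bound of Ref.~\cite{Barak} is better than ours. We do not obtain the guarantee $1/(\mathrm{poly}(k)\sqrt D)$ asked about in Ref.~\cite{KSE}. Proposition~\ref{prop:loss} does not restrict this limit either, since its degree is determined by $k$.

\item \textbf{Instances without a shift.} Here our algorithm may deviate downward. Suppose that such an instance is $(1-\varepsilon)$-satisfiable, with $\varepsilon$ small in terms of $D$. Can a fraction $r/q+D^{-1/2-o(1)}$ then be satisfied efficiently at unbounded arity?
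\end{enumerate}

\begin{thebibliography}{99}
\small
\bibitem{Hastad01} J.~H\r{a}stad. Some optimal inapproximability results. \emph{J.~ACM} 48, 798--859 (2001).

\bibitem{Hastad00} J.~H\r{a}stad. On bounded occurrence constraint satisfaction. \emph{Inform.\ Process.\ Lett.} 74, 1--6 (2000).

\bibitem{FGG} E.~Farhi, J.~Goldstone and S.~Gutmann. A quantum approximate optimization algorithm applied to a bounded occurrence constraint problem. arXiv:1412.6062 (2014).

\bibitem{Barak} B.~Barak, A.~Moitra, R.~O'Donnell, P.~Raghavendra, O.~Regev, D.~Steurer, L.~Trevisan, A.~Vijayaraghavan, D.~Witmer and J.~Wright. Beating the random assignment on constraint satisfaction problems of bounded degree. \emph{APPROX/RANDOM} (2015). arXiv:1505.03424.

\bibitem{Trevisan} L.~Trevisan. Non-approximability results for optimization problems on bounded degree instances. \emph{STOC} (2001).

\bibitem{KSE} M.~J.~Kramer, C.~Schubert and J.~Eisert. Approximability limits for bounded-degree max-LINSAT and implications for decoded quantum interferometry. arXiv:2606.13570 (2026).

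\bibitem{Jordan} S.~P.~Jordan et al. Optimization by decoded quantum interferometry. \emph{Nature} 646 (2025). arXiv:2408.08292.

\bibitem{DFKO} I.~Dinur, E.~Friedgut, G.~Kindler and R.~O'Donnell. On the Fourier tails of bounded functions over the discrete cube. \emph{Israel J.~Math.} 160, 389--412 (2007).

\bibitem{OZ} R.~O'Donnell and Y.~Zhao. Polynomial bounds for decoupling, with applications. \emph{CCC} (2016).

\bibitem{CT} T.~M.~Cover and J.~A.~Thomas. \emph{Elements of Information Theory}, 2nd ed. Wiley (2006).

\bibitem{BGL} S.~Bravyi, D.~Gosset and Y.~Liu. How to simulate quantum measurement without computing marginals. \emph{Phys.\ Rev.\ Lett.} 128, 220503 (2022).

\bibitem{NS} N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput.\ Complexity} 4, 301--313 (1994).

\bibitem{AA} S.~Aaronson and A.~Ambainis. The need for structure in quantum speedups. \emph{Theory of Computing} 10, 133--166 (2014).

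\bibitem{Savicky} P.~Savick\'y. On determinism versus unambiguous nondeterminism for decision trees. ECCC TR02-009 (2002).

\bibitem{KRS} R.~Kothari, D.~Racicot-Desloges and M.~Santha. Separating decision tree complexity from subcube partition complexity. \emph{APPROX/RANDOM} (2015).
\end{thebibliography}

\end{document}
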